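# Reaching the Noise Level in Polylogarithmically Many Evaluations for Cartesian $P_0$ Second-Order Cone Complementarity Problems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inexact method is given for second-order cone complementarity problems (SOCCP) in the explicit mixed form $(s,0)=f(x,p)$, where $f:R^d\to R^d$ has the Cartesian $P_0$-property. Every value of $f$ carries an arbitrary error of size at most $\delta$, and all other arithmetic is exact. Suppose that $f$ is locally Hölder continuous, the solution set is nonempty and bounded, and $\delta$ is small. Given $\delta$ and bounds on these data, the method returns an exactly complementary point with residual at most $C_d\delta$ after $O(\log^d(1/\delta))$ evaluations. The constant $C_d=2\cdot 8^d(d-1)!$ depends only on the dimension, and no method can guarantee a residual below $\delta$. Under the same assumptions on the problem, unbiased samples of bounded variance give residual $\varepsilon$ at the optimal cost $\varepsilon^{-2}$, for fixed $d$ and up to logarithms. For monotone $f$, a second method has cost polynomial in $d$, at the price of a logarithmic factor in the residual.

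**Key–Words:** Second-order cone complementarity problem, Cartesian $P_0$-property, Inexact method, Persistent errors, Global complexity

## 1 Introduction

The subject of this paper is the second-order cone complementarity problem (SOCCP), which asks for $(x,s,p)\in R^n\times R^n\times R^l$ with

$$x\in K,\quad s\in K,\quad \langle x,s\rangle=0,\quad F(x,s,p)=0. \tag{1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}$, $n=n_1+\cdots+n_m$, and

$$K^{n_i}=\{(t,y)\in R\times R^{n_i-1}:\ t\ge\|y\|\}.$$

We put $d=n+l$ and treat the explicit mixed form

$$F(x,s,p)=f(x,p)-(s,0),\qquad f:R^d\to R^d. \tag{2}$$

It contains the usual SOCCP ($l=0$), the nonlinear complementarity problem ($l=0$ and all $n_i=1$), and the optimality conditions of second-order cone programs.

A long line of work has replaced monotonicity by conditions of $P_0$ type in the convergence theory of regularization and smoothing methods (see, e.g., [1, 2, 3, 4]). Another has allowed the subproblems to be solved inexactly. Chi, Wan and Chen [5], following [6], combine the two under the Cartesian mixed $P_0$-property, and name rounding errors as one of their reasons.

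However, the errors admitted in these results vanish in the limit. In [5] the values of $F$ are exact, and the error in the Newton equation is bounded by the square of the current residual. Errors caused by rounding, discretization or a finite sample do not vanish. Finite-precision bounds are known for linear conic feasibility in terms of a condition number [7], and a polynomial iteration bound for a smoothing method is known for linear conic programs [8]. Neither applies to nonlinear $P_0$ problems.

Suppose, then, that each value of $f$ is known only to within $\delta$. How small a residual can be reached, and at what cost? Exhaustive search reaches $O(\delta)$ with a number of evaluations that is a power of $1/\delta$. For general Lipschitz problems with $d\ge3$, such a cost is unavoidable [9].

The $P_0$-property is not an obvious remedy, because it is very sensitive to errors. Let $n\ge2$ and $K=R^n_+$, and take the $P_0$-function with $f_1=0$ and $f_j=-x_{j-1}$ for $j\ge2$. Change $f_1$ to $-\delta\sin x_n$. The resulting map $\tilde f$ satisfies

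$$\det(\tilde f'(0)+\mu I)=\mu^n-\delta .$$

So the nonsingularity on which regularized Newton methods rest can be lost already at $\mu=\delta^{1/n}$.

We show that the level $\delta$ can nevertheless be reached quickly in every fixed dimension. Let $f$ be a locally Hölder continuous Cartesian $P_0$-function with a nonempty bounded solution set. For small $\delta$, our method attains the residual $C_d\delta$ with $O(\log^d(1/\delta))$ evaluations (Theorem 14). It needs no derivative, strict complementarity, nonsingularity or error bound. We know of no earlier method for this class that reaches the order of the errors at polylogarithmic cost. Since the cost grows exponentially with $d$, the method is not proposed as a solver for large problems.

The method is a nested bisection. Nested bisection with exact values was used by Shellman and Sikorski [10] for maps that are nonexpansive in the maximum norm, and by Fearnley, Gordon, Mehta and Savani [11] for contractions in $\ell_q$-norms. These are the closest earlier algorithms. For $q\ge2$, the algorithm of [11] solves its inner problems far more accurately than its outer ones, which persistent errors do not allow.

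Our main tool is regularization by terms $w|t-c|$ with $w$ of order $\delta$, in place of Tikhonov terms. Such terms make an approximate solution exact, as in Ekeland's principle [12]. Under the name of dry friction, they are also known to absorb small errors in minimization [13]. The new step is to use a chain of them to search between two distant approximate solutions of a $P_0$ problem.

Section 2 collects definitions and known facts. The method is stated in Section 3 and analyzed in Section 4, which also treats unknown parameters, random errors and monotone problems. Section 5 contains the conclusions.

## 2 Some Preliminaries

We write $z=(x,p)$ and $C=K\times R^l$. The *blocks* of $z$ are its $m$ cone components and its $l$ scalar free variables. Blocks are denoted by $z_{[i]}$ and scalar coordinates by $z_j$. Besides the Euclidean norm $\|\cdot\|$ and the maximum norm $\|\cdot\|_\infty$, we use

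$$|z|=\max_i\|z_{[i]}\|.$$

The projection onto a closed convex set $X$ is $\Pi_X$, and its normal cone is $N_X$.

**Property 1** *(see [1])*

*(i) We have $z-\Pi_X(z)\in N_X(\Pi_X(z))$, and $I-\Pi_X$ is monotone and nonexpansive. If $X$ is a product over the blocks, then $\Pi_X$ and $N_X$ act blockwise.*

*(ii) For $z=(x,p)\in C$, we have $N_C(z)=\{(-s,0):\ s\in K,\ \langle x,s\rangle=0\}$.*

*(iii) If $X$ is nonempty and compact and $H$ is continuous, then $-H(z)\in N_X(z)$ for some $z\in X$.*

The projections used below are explicit. To project onto $K^{n_i}$, one replaces the negative spectral values by zero. To project onto its intersection with a ball centered at the origin, one then shrinks the result radially if necessary.

**Definition 2** *([1, 3]) The map $f$ has the Cartesian $P_0$-property if, whenever $z\ne z'$, some block satisfies*

$$z_{[i]}\ne z'_{[i]},\qquad \langle z_{[i]}-z'_{[i]},\,f_{[i]}(z)-f_{[i]}(z')\rangle\ge0 .$$

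Monotone maps have this property. For the usual SOCCP it also follows from the Jacobian condition of [4, 5].

**Lemma 3** *Let $l=0$ and let $f$ be continuously differentiable. Suppose that $F'$ has the Cartesian mixed $P_0$-property everywhere. That is, for all $x$, all $u\ne0$ and $v=f'(x)u$, some block has $(u_{[i]},v_{[i]})\neq0$ and $\langle u_{[i]},v_{[i]}\rangle\ge0$. Then $f$ has the Cartesian $P_0$-property.*

**Proof.** Let $A$ be a value of $f'$, and let $D$ be block diagonal, symmetric and positive definite. The hypothesis excludes $Au=-Du$ with $u\ne0$. Such matrices $D$ form a convex set containing all large multiples of $I$, so $\det(A+D)>0$.

Given $x\ne x'$, let the columns of $E$ be the nonzero blocks of $x-x'$, normalized and padded with zeros. Take

$$D=E\,\mathrm{diag}(\theta)E^T+\tau(I-EE^T)$$

and let $\tau\to\infty$. This gives $\det(E^TAE+\mathrm{diag}(\theta))\ge0$ for all $\theta>0$. Sending each $\theta_i$ to $0$ or $\infty$ shows that all principal minors of $E^TAE$ are nonnegative.

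A differentiable map on a whole Euclidean space whose Jacobians have nonnegative principal minors is a $P_0$-function [14]. Applying this to $t\mapsto E^Tf(x'+Et)$ at the points $0$ and $E^T(x-x')$ yields the required block. □

**Definition 4** *(i) A $\delta$-evaluation of $f$ at $z$ returns a vector $\tilde f(z)$ with $\|\tilde f(z)-f(z)\|_\infty\le\delta$.*

*(ii) A triple $(x,s,p)$ is an $\varepsilon$-solution of (1) if*

$$x\in K,\quad s\in K,\quad\langle x,s\rangle=0,\quad\|F(x,s,p)\|_\infty\le\varepsilon .$$

Thus an $\varepsilon$-solution is an exact solution after $f$ is shifted by a constant vector of size at most $\varepsilon$.

The errors may be chosen by an adversary who sees the whole computation. When a point occurs twice, we reuse the first answer. Every run then agrees with a run on a fixed, possibly discontinuous map $\tilde f$.

The next result is needed only for Theorem 17.

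**Property 5** *([15]) Let $Q\subset R^d$ be a cube of diameter $D$, let $H:Q\to R^d$ be any map with $\|H\|\le W$, and let $\tau>0$. The ellipsoid method with certificates finds points $u_t\in Q$ and weights $\xi_t\ge0$ with $\sum_t\xi_t=1$ such that*

$$\sum_t\xi_t\langle H(u_t),u_t-z\rangle\le\tau\qquad\forall z\in Q .$$

*It uses $O(d^2\log(2+dDW/\tau))$ evaluations of $H$, and its arithmetic cost is polynomial in this bound.*

## 3 Inexact Bisection Method

We first solve a problem on a grid, and then reduce (1) to it.

Let $N=2^L$ and $\Gamma=\{0,\ldots,N\}^d$. Two grid points are *adjacent* if they differ in exactly one coordinate, and there by $1$. We consider maps $G:\Gamma\to R^d$ with two properties.

**(G1)** If $a$ and $b$ are adjacent, then $\|G(a)-G(b)\|_\infty\le1$.

**(G2)** If $a\ne b$, then some $j$ satisfies $a_j\ne b_j$ and

$$\mathrm{sgn}(a_j-b_j)\,(G_j(a)-G_j(b))\ge-1 .$$

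A *regularizer* is a tuple $\psi=(\psi_1,\ldots,\psi_d)$ of convex functions of one variable. Each $\psi_j$ is $+\infty$ outside $[0,N]$. On $[0,N]$ it is a finite, possibly empty sum of terms $w|\cdot-c|$, with *weight* $w\ge0$ and integer $c$.

Write $\partial\psi_j(t)=[\psi_j^-(t),\psi_j^+(t)]$. Both endpoints are nondecreasing in $t$, and

$$\psi_j^-(0)=-\infty,\qquad\psi_j^+(N)=+\infty,\qquad\psi_j^+(t)=\psi_j^-(t+1)\quad(t=0,\ldots,N-1). \tag{3}$$

Define

$$r_j(\psi,a)=\mathrm{dist}\big(-G_j(a),\,\partial\psi_j(a_j)\big).$$

We call $a$ *$\gamma$-balanced for $\psi$ on $I$* if $r_j(\psi,a)\le\gamma$ for all $j\in I$.

**Lemma 6** *Let $a,c\in\Gamma$ and $\psi'_j=\psi_j+w|\cdot-c_j|$. Then the following hold.*

*(i) $|r_j(\psi',a)-r_j(\psi,a)|\le w$.*

*(ii) If $r_j(\psi,c)\le w$, then $r_j(\psi',c)=0$.*

*(iii) If $a_j\ne c_j$, then*

$$\mathrm{sgn}(a_j-c_j)\,(G_j(a)-G_j(c))\le r_j(\psi',a)+r_j(\psi,c)-w .$$

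**Proof.** The new term shifts $\partial\psi_j(t)$ by $w\,\mathrm{sgn}(t-c_j)$ when $t\neq c_j$, and enlarges it by $[-w,w]$ when $t=c_j$. This gives (i) and (ii).

For (iii), let $a_j>c_j$. Then

$$-G_j(a)\ge\psi_j^-(a_j)+w-r_j(\psi',a),\qquad -G_j(c)\le\psi_j^+(c_j)+r_j(\psi,c).$$

The numbers $\psi_j^+(c_j)\le\psi_j^-(a_j)$ are finite, so subtraction gives the claim. The case $a_j<c_j$ is symmetric. □

The *$I$-slice* of $a$ consists of the grid points that agree with $a$ outside $I$. We write $a[i\leftarrow t]$ for $a$ with its $i$th coordinate replaced by $t$. A *coloring* is a map $\kappa:\Gamma\to\{0,1\}$ whose value at $a$ is computed from $a$ and $G(a)$. A *crossing* is a pair of adjacent points of different colors.

The tolerances are

$$\gamma_0=0,\quad\gamma_1=1,\qquad\lambda_k=2\gamma_k+3,\quad\gamma_{k+1}=4k\lambda_k\quad(k\ge1).$$

Since $\gamma_{k+1}+2\le8k(\gamma_k+2)$, we have

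$$\gamma_k+2\le3\cdot8^{k-1}(k-1)!\qquad(k\ge1). \tag{4}$$

Bisection on one coordinate can end at two distant points of different colors, both balanced on the remaining coordinates. The procedure LINK handles this case. It joins the two points by a chain, and on each link of the chain it arranges that only one coordinate can satisfy (G2).

**Algorithm 7** *(Three recursive procedures; in each, $k$ is the number of elements of $I$)*

**SOLVE$(I,\psi,a)$**

**Step 0** If $I=\emptyset$, evaluate $G(a)$ and return $a$. Otherwise choose $i\in I$ and put $J=I\setminus\{i\}$.

**Step 1** Define $\kappa(c)=1$ if $-G_i(c)>\psi_i^+(c_i)$, and $\kappa(c)=0$ otherwise. Compute

$$b^0=\mathrm{SOLVE}(J,\psi,a[i\leftarrow0]),\qquad b^1=\mathrm{SOLVE}(J,\psi,a[i\leftarrow N]).$$

**Step 2** If $\kappa(b^0)=0$, return $b^0$. Otherwise return the point of color $0$ in $\mathrm{SLIDE}(I,i,\psi,b^0,b^1,\kappa)$.

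**SLIDE$(I,i,\psi,a,b,\kappa)$**

**Step 1** Put $J=I\setminus\{i\}$. While $|a_i-b_i|>1$, compute

$$c=\mathrm{SOLVE}\big(J,\psi,a[i\leftarrow\lfloor(a_i+b_i)/2\rfloor]\big)$$

and let $c$ replace whichever of $a,b$ has the same color.

**Step 2** Put $c=b[i\leftarrow a_i]$ and evaluate $G(c)$. If $\kappa(c)\ne\kappa(b)$, return $\{c,b\}$. Otherwise return $\mathrm{LINK}(J,\psi,a,c,\kappa)$.

**LINK$(I,\psi,a,b,\kappa)$**

**Step 0** Write $I=\{i_1,\ldots,i_k\}$. Put $\lambda=\lambda_k$, $\psi^0=\psi$ and $c^0=a$.

**Step 1** For $t=1,\ldots,k$, obtain $\psi^t$ from $\psi^{t-1}$ by the changes

$$\psi^t_j=\psi_j^{t-1}+\begin{cases}2k\lambda\,|\cdot-b_j|,&j=i_t,\\ 2\lambda\,|\cdot-c_j^{t-1}|,&j\in I\setminus\{i_t\}.\end{cases}$$

Then put $c^t=\mathrm{SOLVE}(I,\psi^t,a)$ if $t<k$, and $c^k=b$.

**Step 2** Choose $t$ with $\kappa(c^{t-1})\ne\kappa(c^t)$. Obtain $\chi$ from $\psi^t$ by the changes

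$$\chi_j=\psi_j^t+\lambda|\cdot-c_j^t|,\qquad j\in I\setminus\{i_t\}.$$

Return $\mathrm{SLIDE}(I,i_t,\chi,c^{t-1},c^t,\kappa)$.

**Theorem 8** *For every map $G$, the procedure SOLVE is well-defined and uses at most $\prod_{j=1}^k(L+j+2)$ evaluations of $G$. If (G1) and (G2) hold, then the following statements are true. In (ii) and (iii), $a$ and $b$ are points of different colors in one $I$-slice.*

*(i) SOLVE returns a point in the $I$-slice of $a$ that is $\gamma_k$-balanced for $\psi$ on $I$.*

*(ii) If $a,b$ are $\gamma_{k-1}$-balanced for $\psi$ on $I\setminus\{i\}$, then SLIDE returns a crossing in their slice. Both of its points are $\gamma_k$-balanced for $\psi$ on $I\setminus\{i\}$, and their $i$th coordinates lie between $a_i$ and $b_i$.*

*(iii) If $a,b$ are $(\gamma_k+1)$-balanced for $\psi$ on $I$, then LINK returns a crossing in their slice. Both of its points are $\gamma_{k+1}$-balanced for $\psi$ on $I$.*

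**Proof.** The proof has four parts. The first does not use (G1) or (G2). The other three form an induction on $k$, in which (ii), (i) and (iii) are proved in this order. Statement (i) is trivial for $k=0$.

*Part 1: termination and cost.* No procedure leaves its slice. In SOLVE, (3) gives $\kappa(b^1)=0$. Hence every call of SLIDE or LINK receives two points of different colors. In particular, LINK is never called with an empty index set, and the index $t$ in its Step 2 exists.

The loop in SLIDE runs at most $L$ times. The costs of SOLVE, SLIDE and LINK are therefore bounded by $S_k$, $S_k'$ and $S_k''$, where $S_0=1$, $S_0''=0$ and

$$S_k'=LS_{k-1}+1+S_{k-1}'',\qquad S_k=2S_{k-1}+S_k',\qquad S_k''=(k-1)S_k+S_k' .$$

It follows that $S_k''\le kS_k$, and then that $S_k\le(L+k+2)S_{k-1}$.

*Part 2: statement (ii).* By (i) for $k-1$, the points $a,b$ remain $\gamma_{k-1}$-balanced on $J$ during the loop. Their $i$th coordinates stay in the initial interval.

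The point $c$ in Step 2 is equal or adjacent to $b$, and agrees with $b$ on $J$. By (G1), it is $(\gamma_{k-1}+1)$-balanced on $J$. If $\kappa(c)\ne\kappa(b)$, then $\{c,b\}$ is the required crossing, since $\gamma_{k-1}+1\le\gamma_k$. Otherwise $a$ and $c$ have different colors and lie in one $J$-slice, and (iii) for $k-1$ applies.

*Part 3: statement (i).* The returned point is $\gamma_k$-balanced on $J$, by (i) for $k-1$ or by Part 2. If $\kappa(b^0)=0$, then $r_i(\psi,b^0)=0$ by (3).

Otherwise let $\{u,u'\}$ be the crossing, with $\kappa(u)=0$. Since $u_i'\ge u_i-1$, (G1) and (3) give

$$\psi_i^+(u_i)\ge-G_i(u)\ge-G_i(u')-1>\psi_i^+(u_i')-1\ge\psi_i^-(u_i)-1 .$$

Hence $r_i(\psi,u)\le1\le\gamma_k$.

*Part 4: statement (iii).* For $j\in I$, the function $\psi_j^k$ arises from $\psi_j$ by adding $2k\lambda|\cdot-b_j|$ and other terms of total weight $2(k-1)\lambda$. Since $\gamma_k+1+2(k-1)\lambda\le2k\lambda$, Lemma 6(i) and (ii) give $r_j(\psi^k,b)=0$. Together with Part 3 and the hypothesis on $a$, this shows that

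$$r_j(\psi^t,c^t)\le\gamma_k+1\qquad(j\in I,\ 0\le t\le k). \tag{5}$$

Now let $t$ be the index chosen in Step 2, and put $i=i_t$ and $J=I\setminus\{i\}$. For $j\in J$,

$$\chi_j=\psi_j^t+\lambda|\cdot-c_j^t|=\big(\psi_j^{t-1}+\lambda|\cdot-c_j^t|\big)+2\lambda|\cdot-c_j^{t-1}| .$$

By (5) and Lemma 6(i) and (ii), both $c^{t-1}$ and $c^t$ are $0$-balanced for $\chi$ on $J$. So Part 2 applies to the call of SLIDE. Let $u$ be either point of the returned crossing.

For $j\in J$ we have $r_j(\chi,u)\le\gamma_k$. The terms added to $\psi_j$ to form $\chi_j$ have total weight at most $(4k-1)\lambda$. Therefore

$$r_j(\psi,u)\le\gamma_k+(4k-1)\lambda\le\gamma_{k+1}\qquad(j\in J).$$

It remains to bound $r_i(\psi,u)$. If $j\in J$ and $u_j\ne c_j^t$, then Lemma 6(iii) and (5) give

$$\mathrm{sgn}(u_j-c_j^t)\,(G_j(u)-G_j(c^t))\le\gamma_k+(\gamma_k+1)-\lambda=-2 .$$

If $j\in J$ and $u_j\ne c_j^{t-1}$, we use $r_j(\psi^t,u)\le\gamma_k+\lambda$ and obtain

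$$\mathrm{sgn}(u_j-c_j^{t-1})\,(G_j(u)-G_j(c^{t-1}))\le(\gamma_k+\lambda)+(\gamma_k+1)-2\lambda=-2 .$$

Thus, for $c\in\{c^{t-1},c^t\}$, either $u=c$ or the index supplied by (G2) for the pair $u,c$ is $i$. Name these two points $c^-$ and $c^+$ so that $c_i^-\le u_i\le c_i^+$. In all cases,

$$G_i(c^-)-1\le G_i(u)\le G_i(c^+)+1 . \tag{6}$$

By (5) and Lemma 6(i),

$$r_i(\psi,c^\pm)\le\omega:=\gamma_k+1+(4k-2)\lambda .$$

Since $\psi_i^-$ and $\psi_i^+$ are nondecreasing, (6) yields

$$-G_i(u)\le\psi_i^+(c_i^-)+\omega+1\le\psi_i^+(u_i)+\omega+1,$$

$$-G_i(u)\ge\psi_i^-(c_i^+)-\omega-1\ge\psi_i^-(u_i)-\omega-1 .$$

Hence $r_i(\psi,u)\le\omega+1\le4k\lambda=\gamma_{k+1}$. □

We return to problem (1). For positive parameters $R,V,h,\varepsilon$, define

$$X=\{z\in C:\ |z|\le2R\},\qquad Q=[-4R,4R]^d,\qquad\rho=\frac{V+\sqrt d\,\varepsilon}{h}, \tag{7}$$

$$g(z)=f(z)+\rho\,(z-\Pi_X(z)). \tag{8}$$

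Let $\tilde g$ denote (8) with $\tilde f$ in place of $f$. To each $z\in R^d$ we assign the triple

$$(x,p)=\Pi_C(z),\qquad(s,0)=\rho\,(\Pi_C(z)-z). \tag{9}$$

By Property 1, it satisfies $x\in K$, $s\in K$ and $\langle x,s\rangle=0$.

**Algorithm 9** *(An inexact bisection method for the SOCCP)*

**Step 0** Choose $\delta,R,V>0$ and $h\in(0,R]$. Put $C_d=2\cdot8^d(d-1)!$ and $\varepsilon=C_d\delta$. Define $X,Q,\rho$ by (7), and put

$$L=\lceil\log_2(8R\rho/\delta)\rceil,\qquad N=2^L .$$

**Step 1** For $a\in\Gamma$, let $z(a)\in Q$ have the coordinates $-4R+8Ra_j/N$, and let

$$G(a)=\tilde g(z(a))/(4\delta).$$

These values are computed only when requested.

**Step 2** Compute $a=\mathrm{SOLVE}(\{1,\ldots,d\},\psi,0)$, where every $\psi_j$ is zero on $[0,N]$.

**Step 3** Return the triple (9) for $z=z(a)$.

## 4 Convergence Analysis

By Theorem 8, Algorithm 9 stops for every input. To bound the residual of its output, we use two assumptions.

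**Assumption 10** *The map $f$ is continuous and has the Cartesian $P_0$-property. Moreover, $\|f\|\le V$ on $Q$, and $\|f(z)-f(z')\|_\infty\le\delta$ whenever $z,z'\in Q$ and $\|z-z'\|\le h$.*

**Assumption 11** *Problem (1) has an $\varepsilon$-solution with $|(x,p)|<R$, and none with $|(x,p)|=R$.*

**Remark 12** *(i) Suitable $V$ and $h$ exist for every continuous $f$. If $f$ is locally Hölder continuous and $R$ is fixed, they can be chosen so that $L=O(\log(1/\delta))$ as $\delta\downarrow0$.*

*(ii) Suppose that $f$ is continuous, and that the solution set is nonempty and lies in $\{|(x,p)|<R\}$. Then Assumption 11 holds for all small $\varepsilon$. Otherwise there would be $\varepsilon_k$-solutions with $|(x,p)|=R$ and $\varepsilon_k\to0$, and they would accumulate at a solution with $|(x,p)|=R$.*

*(iii) Solvability alone would not suffice. On free variables, the map $(p',p'')\mapsto(0,H(p'))$ has the $P_0$-property for every $H$. The problem would then include the search for a zero of an arbitrary Lipschitz map.*

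The next lemma passes from $g$ back to (1). Its second half is a standard connectedness argument for $P_0$ problems (compare [1, 2]).

**Lemma 13** *Let $\varepsilon\ge\delta$ and $h\le R$, and let Assumptions 10 and 11 hold. Suppose that $z\in Q$, $v\in N_Q(z)$ and*

$$\|g(z)+v\|_\infty\le\varepsilon-\delta .$$

*Then $v=0$, and (9) is an $\varepsilon$-solution of (1).*

**Proof.** Put $z^1=\Pi_X(z)$. Since $z^1\in Q$, we have $\langle v,z-z^1\rangle\ge0$. Hence

$$\rho\|z-z^1\|^2\le\langle g(z)+v-f(z),z-z^1\rangle\le(\sqrt d\,\varepsilon+V)\|z-z^1\| .$$

So $\|z-z^1\|\le h\le R$. Thus $z$ is interior to $Q$, and $v=0$. The vector $q^1=f(z^1)+\rho(z-z^1)$ satisfies

$$\|q^1\|_\infty\le\varepsilon,\qquad q^1-f(z^1)\in N_X(z^1).$$

We claim that $|z^1|<R$. Note that $N_X(y)=N_C(y)$ whenever $y\in C$ and $|y|<2R$. By Assumption 11, there are $z^0\in X$ and $q^0$ with

$$|z^0|<R,\qquad\|q^0\|_\infty\le\varepsilon,\qquad q^0-f(z^0)\in N_X(z^0).$$

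For $t\in[0,1]$, put $z^t=(1-t)z^0+tz^1$ and $q^t=(1-t)q^0+tq^1$. For $\mu>0$, consider

$$q^t-f(y)-\mu(y-z^t)\in N_X(y). \tag{10}$$

A solution exists by Property 1(iii). Any two solutions $y,y'$ satisfy, in every block,

$$\langle y_{[i]}-y'_{[i]},f_{[i]}(y)-f_{[i]}(y')\rangle\le-\mu\|y_{[i]}-y'_{[i]}\|^2 ,$$

so they coincide by Definition 2. The solution $y(t)$ has a closed graph and values in the compact set $X$, and is therefore continuous. Moreover, $y(0)=z^0$ and $y(1)=z^1$.

If $|z^1|\ge R$, then for each $\mu$ there is a $t$ with $|y(t)|=R$. Passing to a subsequential limit in (10) as $\mu\downarrow0$ gives an $\varepsilon$-solution with $|(x,p)|=R$. This contradicts Assumption 11 and proves the claim.

It follows that $z-z^1\in N_C(z^1)$, that is, $z^1=\Pi_C(z)$. The triple (9) therefore has $F(x,s,p)=q^1$. □

We can now prove the main result.

**Theorem 14** *Let Assumptions 10 and 11 hold with $\varepsilon=C_d\delta$. For every choice of the errors, Algorithm 9 returns a $C_d\delta$-solution of (1) after at most*

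$$S=\prod_{k=1}^d(L+k+2)$$

*$\delta$-evaluations of $f$.*

*In particular, let $f$ be a locally Hölder continuous Cartesian $P_0$-function, and let the solution set be nonempty and bounded. With the parameters of Remark 12, the conclusion holds for all small $\delta$, and $S=O(\log^d(1/\delta))$.*

**Proof.** The grid spacing is $8R/N\le\delta/\rho\le h$. Between adjacent points, each coordinate of $f$ changes by at most $\delta$, and so does each coordinate of the penalty term in (8). The errors contribute at most $2\delta$. This proves (G1).

The penalty term acts blockwise and is monotone in each block, so $g$ has the Cartesian $P_0$-property. Take $z\ne z'$ and the block given by Definition 2. The inner product there is a sum of the terms $(z_j-z_j')(g_j(z)-g_j(z'))$ over a nonempty set of indices with $z_j\ne z_j'$. One of these terms is nonnegative. For its index,

$$\mathrm{sgn}(z_j-z_j')\,(\tilde g_j(z)-\tilde g_j(z'))\ge-2\delta ,$$

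which proves (G2).

By Theorem 8, the point $z=z(a)$ found in Step 2 admits $v\in N_Q(z)$ with $\|\tilde g(z)+v\|_\infty\le4\gamma_d\delta$. By (4),

$$\|g(z)+v\|_\infty\le(4\gamma_d+1)\delta\le\varepsilon-\delta .$$

Lemma 13 shows that the output is an $\varepsilon$-solution. The evaluation bound comes from Theorem 8, and the last assertion from Remark 12. □

The linear dependence on $\delta$ cannot be improved. Take $K=R_+$, $l=0$ and $f_\pm(x)=x-1\pm\delta$. Both maps can produce the answers $x-1$, and every pair $(x,s)$ has residual at least $\delta$ for one of them.

For locally Lipschitz $f$, none of the parameters has to be known. We interleave computations numbered $j=0,1,\ldots$, where computation $j$ receives those evaluations whose serial number is an odd multiple of $2^j$. In its round $t=1,2,\ldots$, it runs Algorithm 9 with the trial error level $2^{-t}$ and with

$$R=2^j,\qquad V=2^t,\qquad h=4^{-t}.$$

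It then evaluates the residual of the output once. We keep the triple with the smallest observed residual.

**Theorem 15** *Let $f$ be a locally Lipschitz Cartesian $P_0$-function, and let the solution set of (1) be nonempty and bounded. There are $\bar\delta,c,T_0>0$, depending only on the problem, with the following property. If the true error level is $\delta\in[0,\bar\delta]$, then the triple kept after $T\ge T_0$ evaluations is exactly complementary and satisfies*

$$\|F(x,s,p)\|_\infty\le(2C_d+2)\,\delta+C_d\,2^{-cT^{1/(d+1)}} .$$

**Proof.** Fix $j$ such that all solutions have $|(x,p)|<2^j$. By the Lipschitz property and Remark 12(ii), there is a $t_0$ such that Assumptions 10 and 11 hold for the parameters of every round $t\ge t_0$ of computation $j$. Put $\bar\delta=2^{-t_0}$.

Round $t$ has $L=O(t)$ and costs $O(t^d)$ evaluations, whether or not its parameters are valid. So for large $T$, computation $j$ has completed at least $\max\{t_0,cT^{1/(d+1)}\}$ rounds.

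Let $t$ be the last completed round with $2^{-t}\ge\delta$. Then $t\ge t_0$ and

$$2^{-t}\le\max\{2\delta,\,2^{-cT^{1/(d+1)}}\}.$$

By Theorem 14, this round produced a $C_d2^{-t}$-solution. Selection by observed residuals loses at most $2\delta$. □

The linear bound in Theorem 14 also determines the sample complexity of stochastic problems, for fixed $d$ and up to logarithms.

**Theorem 16** *Suppose that at each $z$ one can draw independent random vectors with mean $f(z)$ and coordinate variances at most $\sigma^2$, where $\sigma>0$. Let $\beta\in(0,1)$, and let Assumptions 10 and 11 hold with $\delta=\varepsilon/C_d$ and $h\le R$. Then an $\varepsilon$-solution can be found with probability at least $1-\beta$ from at most*

$$S\,\lceil4C_d^2\sigma^2/\varepsilon^2\rceil\,\big(8\ln(dS/\beta)+2\big)$$

*samples. For a fixed problem as in the second part of Theorem 14, and fixed $\sigma$ and $\beta$, this is*

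$$O\big(\varepsilon^{-2}\log^d(1/\varepsilon)\log\log(1/\varepsilon)\big).$$

**Proof.** We use the median of means [16]. Let $\nu$ be the least odd integer with $\nu\ge8\ln(dS/\beta)$. At each requested point, form $\nu$ averages of $\lceil4\sigma^2/\delta^2\rceil$ fresh samples each, and take their coordinatewise median.

By Chebyshev's inequality, a coordinate of one average errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu/8}$, conditionally on the past. Algorithm 9 requests at most $S$ points whatever the answers are. Thus, with probability at least $1-\beta$, all answers are $\delta$-evaluations, and Theorem 14 applies. □

The exponent $2$ is optimal. For $K=R_+$ and $f(x)=x-\theta$, an $\varepsilon$-solution gives the estimate $x-s$ of $\theta$ to within $\varepsilon$. With Gaussian errors, such an estimate needs on the order of $\sigma^2/\varepsilon^2$ samples.

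Finally, the exponential dependence on $d$ can be avoided for monotone maps if a logarithmic loss in the residual is accepted. The proof combines Property 5 with the recursive regularization of Allen-Zhu [17], which Chen and Luo [18] adapted to saddle point problems.

**Theorem 17** *Let $f$ be monotone and $h\le R$. Let $M$ be the least positive integer such that*

$$2^M\ge16R\sqrt d\,\rho/\delta,$$

*where $\rho$ is given by (7) with $\varepsilon=11\sqrt d\,(M+1)\delta$. Then*

$$M=O\big(\log(2dR(V+\delta)/(h\delta))\big).$$

*If Assumptions 10 and 11 hold for this $\varepsilon$, then an $\varepsilon$-solution can be found with $O(d^2M^2)$ $\delta$-evaluations and a number of arithmetic operations polynomial in $d$ and $M$.*

**Proof.** The bound on $M$ follows from (7). Put $\Delta=\sqrt d\,\delta$, $D=8R\sqrt d$, $\mu_j=2^j\Delta/D$ and $c^0=0$. For $j=0,\ldots,M$, let

$$g^j(z)=g(z)+\sum_{i=0}^j\mu_i(z-c^i),$$

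and let $z^j$ solve $-g^j(z)\in N_Q(z)$. Apply Property 5 to the inexact values of $g^j$ with $\tau=\Delta^2/\mu_j$, and put $c^{j+1}=\sum_t\xi_tu_t$. The quantity $dDW/\tau$ is $2^{O(M)}$, so each of these $M+1$ calls uses $O(d^2M)$ evaluations.

Strong monotonicity gives $\langle g^j(u),u-z^j\rangle\ge\mu_j\|u-z^j\|^2$ for $u\in Q$. Hence $e=(\sum_t\xi_t\|u_t-z^j\|^2)^{1/2}$ satisfies $\mu_je^2\le\tau+\Delta e$, and

$$\|c^{j+1}-z^j\|\le e\le2\Delta/\mu_j . \tag{11}$$

For $j<M$, adding the variational inequalities for $z^j$ and $z^{j+1}$ gives

$$\langle z^{j+1}-c^{j+1},z^{j+1}-z^j\rangle\le0 .$$

So both $\|z^{j+1}-z^j\|$ and $\|z^{j+1}-c^{j+1}\|$ are at most $\|c^{j+1}-z^j\|$. Using (11), the bound $\|z^0-c^0\|\le D$ and a geometric sum, we obtain

$$\mu_i\|z^M-c^i\|\le8\Delta\qquad(0\le i\le M).$$

Therefore $\|g(z^M)+v\|\le8(M+1)\Delta\le\varepsilon-3\delta$ for some $v\in N_Q(z^M)$. Lemma 13 gives $v=0$. By (11) and the choice of $M$, we have $\|c^{M+1}-z^M\|\le\delta/\rho\le h$. Hence $\|g(c^{M+1})\|_\infty\le\varepsilon-\delta$, and Lemma 13 applies to $c^{M+1}$. □

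## 5 Conclusion

We have studied the SOCCP in the explicit mixed form (2), with errors in $f$ that do not tend to zero. For a locally Hölder continuous Cartesian $P_0$-function with a nonempty bounded solution set, and for small error levels $\delta$, the results are as follows.

- A residual of at most $C_d\delta$ is reached with $O(\log^d(1/\delta))$ evaluations. The order $\delta$ is optimal, and $C_d$ does not depend on the conditioning of the problem.
- If $f$ is locally Lipschitz, no parameter needs to be known, at the cost of one more logarithmic factor.
- With unbiased samples of bounded variance, the sample complexity in fixed dimension is $\varepsilon^{-2}$ up to logarithms.
- If $f$ is monotone, a residual $O(\sqrt d\,\delta\log(1/\delta))$ is reached at a cost polynomial in $d$ and in the logarithms of the parameters.

The general implicit form of $F$ considered in [4, 5] is not covered. We also leave open whether $C_d$ can be made polynomial in $d$, and whether the exponent $d$ in the cost can be replaced by a function of the number of blocks.
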